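# The Asymptotically Exact Size of Positive Definite Preconditioners for Severely Ill-Conditioned Least Squares Problems

Claude

*Autonomous unpublished manuscript*

The GMRES methods of Ito and Hayami minimize $\|\boldsymbol b-A\boldsymbol x\|_2$, for an $m\times n$ matrix $A$ of full column rank, by means of a mapping matrix $B=CA^{\mathrm T}$. We ask how many bits are needed to describe a symmetric positive definite $C$ with which $k$ iterations, in exact arithmetic, halve the error for every $\boldsymbol b$. Let $k\to\infty$, $k/n\to\alpha\le1$ and $\log\kappa/(\log k)^2\to\infty$. Suppose that the $i$th smallest singular value of $A$ is within a factor 2 of $\kappa^{f(i/n)}$, where $f$ is nondecreasing and piecewise smooth with values in $[0,1]$. We prove that the answer, in the worst case over such $A$, is
$$\left[\Big(\int_0^{1-\alpha}f'(x)^{1/3}\,dx\Big)^3+o(1)\right]\frac{n^2\log_2\kappa}{(\log k)^2}.$$
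Over all matrices of condition number at most $\kappa$, the constant is $(1-\alpha)^2$. The lower bound uses dense matrices, and the upper bound is an existence result. As an application, we bound what any choice of columns can achieve in the incomplete QR decomposition IMGS($l$) when the factor is stored in finite precision.

*Key words:* least squares problems, GMRES, preconditioning, lower bounds, eigenvalue repulsion

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have full column rank, and let $\boldsymbol x_*$ be the solution of
$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$
Ito and Hayami [9] solved (1.1) by GMRES, preconditioned by an incomplete QR decomposition IMGS($l$) in which each column is orthogonalized against $l$ earlier ones. A larger $l$ costs more storage and should save iterations. For their most ill-conditioned matrices, however, the number of iterations stayed close to $n$ for every tested $l\le100$. They left open whether a better choice of the $l$ columns would help.

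This leads to the question of how many iterations a given amount of storage can save. We allow any symmetric positive definite (SPD) preconditioner, any encoding and unlimited construction time, and we count only the bits that describe the preconditioner. We work in the regime
$$k\to\infty,\qquad k\le n,\qquad \frac kn\to\alpha\in[0,1],\qquad \frac{\log\kappa}{(\log k)^2}\to\infty, \tag{1.2}$$
where $k$ is the number of iterations and $\log$ is the natural logarithm.

For the matrices with condition number $\kappa(A)\le\kappa$, and for $\alpha<1$, we will show that
$$(1+o(1))\Big(\frac{n-k}{\log k}\Big)^2\log_2\kappa$$
bits are necessary and sufficient. More generally, we will find the exact leading constant for each piecewise smooth distribution of the logarithms of the singular values. The formula shows which features of the spectrum make preconditioning expensive. To leading order, the $k$ largest singular values cost nothing, and neither do finitely many gaps or clusters. A geometric distribution of the other singular values costs the most.

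## 2. Previous methods and bounds

### 2.1. The GMRES-LS methods

Method 1 of [9] applies GMRES to $\min\|\boldsymbol b-AB\boldsymbol z\|_2$, and method 2 applies it to $BA\boldsymbol x=B\boldsymbol b$; see also [7]. For $B$ of rank $n$, both solve (1.1) for all data exactly when $B=CA^{\mathrm T}$ with $C$ nonsingular. We assume that $C$ is SPD, that $\boldsymbol x_0=\boldsymbol 0$, and that the iteration is carried out exactly and without restarts.

In both methods, the $k$th iterate satisfies
$$A(\boldsymbol x_*-\boldsymbol x_k)=p(ACA^{\mathrm T})A\boldsymbol x_*,\qquad p\in\Pi_k,$$
where $\Pi_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$. We call $\|A(\boldsymbol x_*-\boldsymbol x_k)\|_2/\|A\boldsymbol x_*\|_2$ the *relative error*. Method 1 minimizes it over $\Pi_k$. By a theorem of Greenbaum [5], the largest relative error of method 1 over all $\boldsymbol b$ is
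$$\min_{p\in\Pi_k}\max_i|p(\lambda_i)|, \tag{2.1}$$
where the $\lambda_i$ are the eigenvalues of $CA^{\mathrm T}A$.

Method 2 minimizes $\|CA^{\mathrm T}A(\boldsymbol x_*-\boldsymbol x_k)\|_2$. Hence its relative error lies between that of method 1 and $\kappa(C)\kappa(A)$ times that of method 1.

### 2.2. Incomplete QR decomposition

IMGS($l$) produces $A=QR$, where $R$ is upper triangular with at most $l+1$ nonzero entries per column, and the columns of $Q$ need not be orthogonal. Its mapping matrix is $R^{-1}Q^{\mathrm T}=(R^{\mathrm T}R)^{-1}A^{\mathrm T}$. Thus $C$ is SPD, whichever columns are chosen.

### 2.3. Bounds on convergence and on preconditioners

Van der Sluis [12] and Greenbaum and Rodrigue [6] studied the best condition number attainable with a prescribed sparsity pattern. The condition number alone does not determine (2.1). Axelsson and Lindskog [1] analysed outlying eigenvalues, and Beckermann and Kuijlaars [2] treated a given eigenvalue distribution when $k/n$ tends to a limit. Dereziński, Epperly and Meyer [3] proved lower bounds for general matrix-vector algorithms which are not supplied with a preconditioner.

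The closest published work that we know is by Musco, Musco and Sidford [11]. They showed that geometrically spaced eigenvalue clusters of small positive width can force a residual polynomial to have large degree. We use the same mechanism: roots at small eigenvalues make the polynomial steep at large ones. In their work the spectrum is prescribed, whereas here the preconditioner may change it.

Our proofs also use Fekete's determinant argument [4], the Gindikin–Karpelevich formula [8], and the standard method of covering by random choices.

## 3. The number of bits required for $k$ iterations

Choose either method and a tolerance $\varepsilon\in[1/\kappa,1/2]$. An SPD matrix $C$ is *$k$-effective* for $A$ if the relative error after $k$ iterations is at most $\varepsilon$ for every $\boldsymbol b$.

For a class $\mathcal A$ of matrices, let $\beta(\mathcal A,k)$ be the minimum of $\log_2|\mathcal C|$ over all families $\mathcal C$ which contain a $k$-effective matrix for each $A\in\mathcal A$. Up to rounding, this is the number of bits needed to describe $C$. The description may depend on $A$ in any way, but $C$ must be recoverable from the description alone.

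A *profile* is a nondecreasing function $f:(0,1]\to[0,1]$ such that $(0,1]$ splits into finitely many intervals $(a,b]$, on each of which $f$ extends to a $C^1$ function on $[a,b]$. Jumps are allowed. Let $\mathcal A_f$ be the class of matrices whose singular values $\sigma_1\le\dots\le\sigma_n$ satisfy
$$\tfrac12\,\kappa^{f(i/n)}\le\sigma_i\le2\,\kappa^{f(i/n)},$$
and let $\mathcal A_{\rm all}$ be the class with $\kappa(A)\le\kappa$. Put
$$K=\log k,\qquad U=2\log\kappa,\qquad T=\frac{n^2U}{2K^2},\qquad F=\int_0^{1-\alpha}f'(x)^{1/3}dx.$$

Asymptotic statements refer to a sequence satisfying (1.2), and inequalities are asserted from some point of the sequence on. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $f$ and on fixed auxiliary choices. They are uniform in all matrices and polynomials. Note that $n^2=o(T)$ and $nU=o(T)$.

### 3.1. A random perturbation

For a matrix $X$ with positive eigenvalues, let $u(X)$ be the vector of their logarithms in nondecreasing order. For a vector $u$, write $e^u=\operatorname{diag}(e^{u_i})$. Define
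$$g(y)=-\log(1-e^{-|y|}),\qquad E(u)=\sum_{i<j}g(u_j-u_i).$$
The function $g$ is positive and decreasing in $|y|$, and
$$-\log|y|\le g(y)\le\frac1{e^{|y|}-1},\qquad g(y)\le\log\frac2{|y|}\quad(|y|\le1),\qquad \sum_{j\ge1}g(j/n)\le2n. \tag{3.1}$$
The last inequality follows from $\int_0^\infty g=\pi^2/6$.

The measure $(\det P)^{-(n+1)/2}dP$ on SPD matrices is invariant under congruence. In the coordinates $P=Ve^uV^{\mathrm T}$, with $V$ orthogonal, it is proportional to
$$\prod_{i<j}2\sinh\frac{u_j-u_i}2\;du\,dV, \tag{3.2}$$
where $dV$ is Haar measure [10]. From now on, $P$ is a random matrix whose density with respect to this measure is proportional to $\exp(-4n^2\|u(P)\|_\infty)$. Its law is invariant under orthogonal similarity.

**Lemma 3.1.** *With probability at least $1/2$, $\|u(P)\|_\infty\le1$. For every SPD matrix $X$, the vector $u(PX)$ has a density $e^{-E(u)}H(u)$ on $\{u_1<\dots<u_n\}$, where*
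$$|\log H(u)-\log H(u')|\le5n^2\|u-u'\|_\infty. \tag{3.3}$$

*Proof.* In the variable $Y=\log P$, the measure (3.2) is proportional to $dY$ times a factor between $1$ and $e^{n^2\|Y\|_2/2}$. Hence
$$\Pr(\|Y\|_2>1)\le e^{-3n^2/2}\,\frac{\int e^{-2n^2\|Y\|_2}dY}{\int e^{-4n^2\|Y\|_2}dY}=e^{-3n^2/2}\,2^{n(n+1)/2}\le\tfrac12 .$$

Applying (3.2) to $X^{1/2}PX^{1/2}$, we find that $H(u)$ is proportional to
$$\exp\Big(\tfrac12\sum_{i<j}(u_j-u_i)\Big)\int\exp\big(-4n^2\|u(X^{-1/2}Ve^uV^{\mathrm T}X^{-1/2})\|_\infty\big)\,dV.$$
Let each entry of $u$ change by at most $d$. The first exponent changes by at most $n^2d/2$. The matrix in the integral changes by a factor between $e^{-d}$ and $e^d$ in the positive semidefinite order. Thus the second exponent changes by at most $4n^2d$. □

### 3.2. The upper bound

The factor $e^{-E}$ measures the cost of making eigenvalues nearly coincide. We choose clusters so that this cost is shared evenly among nearby eigenvalues.

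**Theorem 3.2.** *Under* (1.2),
$$\beta(\mathcal A_f,k)\log2\le(F^3+o(1))\,T,\qquad \beta(\mathcal A_{\rm all},k)\log2\le((1-\alpha)^2+o(1))\,T.$$

*Proof.* Effectiveness is unaffected by scaling $A$. We may therefore assume, in both classes, that $S=A^{\mathrm T}A$ has its eigenvalues in $[1/4,4\kappa^2]$. Fix such an $S$, and put $t_i=u_i(S)+i/n$. Then $t_n-t_1\le2U-1$.

Fix $\eta\in(0,1)$ and a partition of $(0,\min(1,1-\alpha+\eta)]$ into intervals $I_1,\dots,I_J$ of the form $(a,b]$. Let $G_j=\{i:i/n\in I_j\}$ and $n_j=|G_j|$. Define
$$L_j=\frac UK+\max_{G_j}t_i-\min_{G_j}t_i,\qquad Z=\sum_jn_j^{2/3}L_j^{1/3},$$
$$K_j=\frac{(1-\eta)K\,n_j^{2/3}L_j^{1/3}}Z,\qquad a_j=\frac{n_jL_j}{K_j^2}.$$
Then
$$\sum_jn_ja_j=\frac{Z^3}{(1-\eta)^2K^2}=O(T),\qquad a_j=O(T/n). \tag{3.4}$$

*Step 1: the clusters.* Divide each $G_j$ into clusters of consecutive indices, from left to right. A cluster beginning at $i$ has height $h=t_i$ and potential
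$$\varphi=6U+\sum(h-h'),$$
where $h'$ runs over the heights of all earlier clusters. It receives $1+\lfloor a_j/\varphi\rfloor$ indices, except that it is cut short at the end of $G_j$, or just before $t$ exceeds $h+U/K^3$. At most $2K^3+1$ clusters of $G_j$ are cut short. Each index outside the sets $G_j$ forms a cluster by itself.

To count the clusters, label those of $G_j$ by consecutive integers $r_0,\dots,r_1$. Here $r_0$ is $\lceil K^4\rceil$ times the last label used before, which is taken to be 1 for $j=1$. Then
$$\varphi_{r_0}\le8Ur_0/K^4,\qquad \varphi_{r+1}-\varphi_r\le r(h_{r+1}-h_r).$$
Summation by parts gives
$$\sum_{r=r_0}^{r_1}\frac{\varphi_r}{r(r+1)}\le\frac{8U}{K^4}+h_{r_1}-h_{r_0},$$
and hence $\sum\varphi_r/r^2\le L_j$.

A cluster which is not cut short has at least $a_j/\varphi_r$ indices. Summing over these clusters only, we obtain
$$\Big(\sum\frac1r\Big)^2\le\sum\frac1{\varphi_r}\sum\frac{\varphi_r}{r^2}\le\frac{n_jL_j}{a_j}=K_j^2.$$
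The other clusters add at most 1 to $\sum1/r$. Thus $\log(r_1/r_0)\le K_j+1$.

It follows that the sets $G_j$ together contain at most $k^{1-\eta}(e\lceil K^4\rceil)^J=o(k)$ clusters. There are no further indices if $\alpha\le\eta$, and at most $(\alpha-\eta)n+1$ otherwise. So there are at most $k$ clusters in all.

*Step 2: the probability of clustering.* Let $h(i)$ be the height of the cluster of $i$. Put $\xi_i=e^{-6U}$ if $i$ is first in its cluster, and $\xi_i=e^{-\varphi}$ otherwise, where $\varphi$ is the potential of that cluster. Let $\mathcal R(S)$ consist of the vectors
$$u_i=h(i)+y_1+\dots+y_i,\qquad \xi_i/n\le y_i\le2\xi_i/n.$$
A cluster of size $\mu$ in $G_j$ has $(\mu-1)\varphi\le a_j$. Therefore $\mathcal R(S)$ has volume at least
$$\exp\big(-n\log n-6nU-o(k)\max_ja_j\big)=e^{-o(T)}.$$

We next bound $E$ on $\mathcal R(S)$. Let $i<i'$ lie in different clusters, and let $i''$ be first in the cluster of $i'$. Then $u_{i'}-u_i\ge(i''-i)/n$. By (3.1), all such pairs contribute at most $2n^2$.

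A pair in the same cluster contributes at most $\varphi+\log(2n/(i'-i))$. Hence
$$E(u)\le\tfrac12\sum_jn_ja_j+4n^2 .$$

With probability at least $1/2$, $\|u(PS)-u(S)\|_\infty\le1$. Thus the function $H$ belonging to $X=S$ is at least $2^{-n-1}$ somewhere in this cube. On $\mathcal R(S)$ we have $\|u-u(S)\|_\infty\le U/K^3+2$, so (3.3) gives $H\ge e^{-o(T)}$ there. By (3.4),
$$\Pr\big(u(PS)\in\mathcal R(S)\big)\ge\exp\Big(-\frac{Z^3}{2(1-\eta)^2K^2}-o(T)\Big). \tag{3.5}$$

*Step 3: effectiveness.* Put $\xi=e^{-6U-2kU}$. Suppose that $u(CS)\in\mathcal R(S)$, and that $S'=A'^{\mathrm T}A'$ comes from the same class with $\|S'-S\|_2\le\xi/4$. Then $u'=u(CS')$ differs from $u(CS)$ by at most $\xi$ in each entry.

Let $p\in\Pi_k$ have exactly the roots $e^{u'_i}$, where $i$ runs over the first indices of the clusters. Consider $p(e^{u_i'})$ at any other index, in a cluster of potential $\varphi$.

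- The factor from this cluster has modulus at most $8e^{-\varphi}$.
- The factors from later clusters have modulus at most 1.
- The product of the factors from earlier clusters has modulus at most $\exp(\varphi-6U+4ke^{-6U})$.

Thus (2.1) is at most $22e^{-6U}$. Moreover, $\kappa(C)\le e^{u'_n-u'_1}\kappa(S')\le e^{4U}$ and $\kappa(A')\le e^U$. Both methods therefore have relative error at most $22e^{-U}\le1/\kappa$.

*Step 4: covering.* By a volume comparison, the matrices $S$ of the class have a $\xi/4$-net $\mathcal N$ with $\log|\mathcal N|=O(n^3U)$. Let $\pi_0$ be the smallest of the probabilities in (3.5) over $\mathcal N$. Take $\lceil(1+\log|\mathcal N|)/\pi_0\rceil$ independent copies of $P$. With positive probability, every $S\in\mathcal N$ has a copy $C$ with $u(CS)\in\mathcal R(S)$. By Step 3,
$$\beta\log2\le\frac{\sup_S Z^3}{2(1-\eta)^2K^2}+o(T).$$

For $\mathcal A_{\rm all}$, take $J=1$. Then $Z^3\le((1-\alpha+\eta)^2+o(1))n^2U$.

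For $\mathcal A_f$, include the break points of $f$ in the partition. Then
$$Z^3\le\Big(\sum_j|I_j|\sup_{I_j}(f')^{1/3}+o(1)\Big)^3n^2U.$$
Refining the partition and letting $\eta\to0$ completes the proof. □

### 3.3. The lower bound

A preconditioner might do better by moving eigenvalues over long distances before clustering them. To exclude this, we measure the gaps of the spectrum with suitable weights.

For $0<\eta<1$, a *weight with margin $\eta$* is a nonnegative vector $(w_0,\dots,w_n)$ such that
$$w_0=w_n=0,\qquad w_{x+1}-2w_x+w_{x-1}\ge-\tfrac12(1-\eta)\quad(0<x<n).$$
Write
$$\langle w,u\rangle=\sum_{x=1}^{n-1}w_x(u_{x+1}-u_x).$$
The first increment of $w$ is nonnegative and the last is nonpositive. Hence every increment has modulus at most $n/2$, and
$$|\langle w,u\rangle-\langle w,u'\rangle|\le n^2\|u-u'\|_\infty. \tag{3.6}$$

We use the following case of the Gindikin–Karpelevich formula for $SL(n,\mathbf R)$; see [8, Chapter IV, §6].

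**Theorem 3.3 (Gindikin and Karpelevich).** *Let $V$ be a Haar distributed orthogonal matrix, and let $V_x$ be its trailing principal submatrix of order $n-x$. For $\eta>0$,*
$$\mathbb E\prod_{x=1}^{n-1}|\det V_x|^{\eta-1}=\prod_{i<j}\frac{\operatorname{Beta}(\eta(j-i)/2,\,1/2)}{\operatorname{Beta}((j-i)/2,\,1/2)}.$$

The function $z\operatorname{Beta}(z,1/2)$ is increasing. So, for $\eta\le1$, each factor on the right is at most $1/\eta$.

**Lemma 3.4.** *Let $s$ be nondecreasing, and let $S_0=Ve^sV^{\mathrm T}$ with $V$ Haar distributed. For every SPD matrix $X$ and every weight $w$ with margin $\eta$,*
$$\mathbb E\,e^{-\langle w,u(S_0X)\rangle}\le\eta^{-n^2}e^{-\langle w,s\rangle}.$$

*Proof.* We may assume that $X=e^a$ with $a$ nondecreasing. Put $u=u(S_0X)$ and
$$\delta_x=\sum_{i>x}(s_i+a_i-u_i).$$
Then $\delta_0=\delta_n=0$.

The numbers $e^{u_i/2}$ are the singular values of $e^{a/2}Ve^{s/2}$. The product of the largest $n-x$ of them is the norm of a compound matrix. It is therefore at most $\prod_{i>x}e^{(a_i+s_i)/2}$, and at least the modulus of the trailing minor. Hence
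$$0\le\delta_x\le-2\log|\det V_x|.$$
Summing by parts twice gives
$$\langle w,u\rangle=\langle w,s\rangle+\langle w,a\rangle+\sum_x(w_{x+1}-2w_x+w_{x-1})\delta_x
\ge\langle w,s\rangle+(1-\eta)\sum_x\log|\det V_x|.$$
Now apply Theorem 3.3. □

The next lemma is the main step. From any good residual polynomial it constructs a weight which yields the sharp constant.

**Lemma 3.5.** *Assume* (1.2). *Let $s_i=Uf(i/n)$ and $0<\gamma<F^3$. There are a fixed $\eta\in(0,1/8)$ and a set $\mathcal W$ of $e^{O(n^2)}$ weights with margin $4\eta$, each satisfying $\langle w,s\rangle\ge\gamma T$, with the following property. If $u$ is increasing and some $p\in\Pi_k$ has $|p(e^{u_i})|\le1/2$ for all but at most $\eta n$ indices, then*
$$E(u)\ge\langle w,u\rangle-O(n^2)\qquad\text{for some }w\in\mathcal W.$$

*Proof.* Choose disjoint closed intervals $I_1,\dots,I_J\subset(0,1-\alpha)$, on which $f$ is $C^1$ and $f'\ge\theta_j>0$, such that
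$$F_0:=\sum_j|I_j|\theta_j^{1/3}>\gamma^{1/3}.$$
Take $\eta$ so small that all $I_j\subset[4\eta,1-\alpha-8\eta]$ and
$$(1-4\eta)\big(F_0-3\eta\max_j\theta_j^{1/3}\big)^3>\gamma. \tag{3.7}$$

*Step 1: the energy in a cell.* Write $p$ as a product of factors $1-\zeta\lambda$. Replacing $\zeta$ by $\max(\operatorname{Re}\zeta,0)$ does not increase $|p|$ on the positive axis. So we may assume that the roots are positive, and we write them as $e^{t_r}$. At every nonexceptional index,
$$\log|p(e^{u_i})|=\sum_r\big[(u_i-t_r)_+-g(u_i-t_r)\big]\le-\log2. \tag{3.8}$$

By averaging, we can translate all $u_i$ and $t_r$ together so that at most $2\eta n$ of the $u_i$ lie within $\eta$ of an integer. Discard these indices and the exceptional ones, at most $3\eta n$ in all.

For $c\in\mathbf Z$, let the cell $[c,c+1)$ contain $n_c$ of the retained $u_i$ and $m_c$ of the $t_r$. Define
$$\bar m_c=\sum_{c'}e^{-|c-c'|}m_{c'},\qquad m'_c=m_c+\eta\bar m_c,\qquad \tau_c=\frac{(n_c-m'_c)_+^2}{m'_c},$$
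$$\varphi_c=\sum_{c'<c}(c-c')m_{c'},\qquad \varphi'_c=\sum_{c'<c}(c-c')m'_{c'}.$$
Summing geometric series gives
$$\sum_cm'_c\le(1+3\eta)k,\qquad \varphi'_c\le(1+3\eta)\varphi_c+\bar m_c .$$

If $n_c>0$, then $\bar m_c\ge1/7$. Indeed, take a retained $u_i$ in the cell. If some $t_r$ lies within 1 of it, then $\bar m_c\ge1/e$. Otherwise, (3.1) and (3.8) give $\log2\le1.6\,e\,\bar m_c$.

Let $q$ be the monic polynomial whose roots are the $m_c$ points $t_r$ in cell $c$, and let $u_i$ be retained in this cell. A point $t_r$ in another cell $c'$ contributes at least
$$(1-\eta)(c-c')_+-O(e^{-|c-c'|})$$
to the sum in (3.8), where the constant depends on $\eta$. A point in cell $c$ contributes at least $\log(|u_i-t_r|/2)$. Hence
$$|q(u_i)|\le e^{-\Lambda_c},\qquad \Lambda_c=(1-4\eta)\varphi'_c-O(\bar m_c).$$

Suppose that $n_c>0$ and $\Lambda_c>0$, so that $m_c\ge1$. Compute the Vandermonde determinant of the $n_c$ retained points in the monic basis
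$$(y-c)^{j\bmod m_c}\,q(y)^{\lfloor j/m_c\rfloor},\qquad 0\le j<n_c.$$
Its modulus is at most $n_c!\exp(-\Lambda_c\sum_j\lfloor j/m_c\rfloor)$, and
$$\sum_j\lfloor j/m_c\rfloor\ge\frac{(n_c-m_c)_+^2}{2m_c}\ge\frac{\tau_c}2.$$
By (3.1), the pairs in this cell contribute at least $\tau_c\Lambda_c/2-n_c^2$ to $E(u)$. This bound is trivial if $n_c=0$ or $\Lambda_c\le0$. Since $\tau_c\bar m_c\le n_c^2/\eta$, we conclude that
$$E(u)\ge\frac{1-4\eta}2\sum_c\tau_c\varphi'_c-O(n^2). \tag{3.9}$$

*Step 2: the weight.* Put $c(i)=\lfloor u_i\rfloor$ for every index, discarded or not. Call $x$ a *node* if $c(x)<c(x+1)$, and set
$$N_x=\sum_{c\le c(x)}m'_c,\qquad M_x=\sum_{c>c(x)}\tau_c.$$
Expanding $\varphi'_c$ gives
$$\sum_c\tau_c\varphi'_c\ge\sum_{\text{nodes }x}N_xM_x\,\big(c(x+1)-c(x)\big). \tag{3.10}$$

Let $n^*=\lfloor n-k-7\eta n\rfloor$. At nodes with $3\eta n<x\le n^*$,
$$\frac\eta7\le N_x\le2k,\qquad \frac{\eta^2n^2}{2k}\le M_x\le\frac{7n^2}\eta. \tag{3.11}$$
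The lower bound for $M_x$ follows from the Cauchy–Schwarz inequality and
$$\sum_{c>c(x)}(n_c-m'_c)_+\ge n-x-3\eta n-(1+3\eta)k\ge\eta n.$$
The other bounds follow from $\sum m'_c\le2k$ and from $m'_c\ge\eta/7$ when $n_c>0$.

Form the lower convex hull of the points $(x,\lfloor N_xM_x\rfloor+x^2/2)$, for the nodes $0<x<n^*$, together with the points $(x,x^2/2)$ for $x=0,n^*$. Subtract $x^2/2$ from it, call the result $W(x)$, and extend $W$ by zero to $[0,n]$.

Call an interval $[x,x']$ between consecutive vertices of the hull a *segment*. On a segment, $W(y)$ equals the linear interpolant of its end values plus $(y-x)(x'-y)/2$. Thus $0\le W\le n^2$, and
$$w_x=\tfrac12(1-4\eta)W(x)$$
is a weight with margin $4\eta$. It is determined by the vertices and by integer values at them. So there are at most $(n^2+2)^n$ possibilities.

By (3.9), (3.10) and (3.6), we have $E(u)\ge\langle w,u\rangle-O(n^2)$.

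*Step 3: the size of the weight.* It remains to show that $\langle w,s\rangle\ge\gamma T$. Suppose not. Let $G_j$ be the set of integers $x$ with $[x,x+1]\subset nI_j$. These integers lie in $(3\eta n,n^*)$, and
$$\langle w,s\rangle\ge\frac{(1-4\eta)U}{2n}\sum_j\theta_j\sum_{x\in G_j}W(x). \tag{3.12}$$
Hence $\sum_{G_j}W=O(n^3/K^2)$.

A segment containing $\mu$ points of $G_j$ contributes at least $\mu(\mu-1)(\mu-2)/12$ to this sum, so $\mu=o(n)$. Therefore the segments with both ends in $G_j$ cover all but $o(n)$ of its length.

Consider such a segment $[x,x']$. Write $\mu=x'-x$, and write $N,M,N',M'$ for $N_x,M_x,N_{x'},M_{x'}$. The trapezoidal sum of $W$ over the segment is at least
$$\mu\Big(\frac{NM+N'M'}2+\frac{\mu^2}{12}-2\Big). \tag{3.13}$$
If $N'>n/K$, then $N'M'\ge\eta^2n^2/(2K)$ by (3.11). Such segments have total length $O(n/K)$, and we omit them.

For each remaining segment, put
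$$\hat\mu=\sum_{c(x)<c\le c(x')}(n_c-m'_c)_+,\qquad d=\frac12\log\frac{N'M}{NM'}>0.$$
Then $\hat\mu\le\mu$. The quantities $N_x$ and $M_x$ are monotone, so summing over the remaining segments and using (3.11) gives
$$\sum(\mu-\hat\mu)\le3\eta n+\frac nK,\qquad \sum d\le K+O(1). \tag{3.14}$$

By the Cauchy–Schwarz inequality,
$$\hat\mu^2\le(N'-N)(M-M')\le\big(\sqrt{N'M}-\sqrt{NM'}\big)^2=4\sqrt{NMN'M'}\,\sinh^2\frac d2.$$
Also, $\sinh z\le ze^{z^2/6}$ implies $\sinh^{-2}z\ge z^{-2}-1/3$ for $z>0$. Therefore
$$\frac{NM+N'M'}2+\frac{\mu^2}{12}\ge\hat\mu^2\Big(\frac1{4\sinh^2(d/2)}+\frac1{12}\Big)\ge\frac{\hat\mu^2}{d^2}.$$
Thus (3.13) is at least $\hat\mu^3/d^2-2\mu$.

Let $\theta=\theta_j$ for the segments in $G_j$. Hölder's inequality and (3.14) give
$$\sum\theta\,\frac{\hat\mu^3}{d^2}\ge\frac{(\sum\theta^{1/3}\hat\mu)^3}{(\sum d)^2}\ge\Big[\big(F_0-3\eta\max_j\theta_j^{1/3}\big)^3-o(1)\Big]\frac{n^3}{K^2}.$$
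By (3.12) and (3.7), this gives $\langle w,s\rangle>\gamma T$, a contradiction. □

We can now prove the lower bound.

**Theorem 3.6.** *Under* (1.2), *$\beta(\mathcal A_f,k)\log2\ge(F^3-o(1))\,T$.*

*Proof.* We may assume that $F>0$. Fix $0<\gamma<F^3$, and take $s,\eta,\mathcal W$ from Lemma 3.5. Let $S_0=Ve^sV^{\mathrm T}$, with $V$ Haar distributed and independent of $P$. Choose $A$ such that
$$A^{\mathrm T}A=S:=P^{1/2}S_0P^{1/2}.$$
By Lemma 3.1, $A\in\mathcal A_f$ with probability at least $1/2$.

Fix an SPD matrix $C$, and let $u=u(CS)$. Conditioning on $P$ and applying Lemma 3.4 gives
$$\mathbb E\,e^{-\langle w,u\rangle}\le e^{-\gamma T+O(n^2)}\qquad(w\in\mathcal W). \tag{3.15}$$

The matrices $S$ and $S_0^{1/2}PS_0^{1/2}$ have the same eigenvalues and orthogonally invariant laws. Hence they have the same law. Conditioning on $S_0$ in the second expression, Lemma 3.1 shows that $u$ has a density $e^{-E}H$. Here $H$ satisfies (3.3), since that property is preserved by averaging.

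Let $v_i=i/n$. For increasing $u$, the vector $u+v$ is increasing, and $E(u+v)\le2n^2$ by (3.1). Thus (3.3) and (3.6) give
$$\int e^{-\langle w,u\rangle}H(u)\,du\le e^{8n^2}\int e^{-\langle w,u+v\rangle-E(u+v)}H(u+v)\,du\le e^{8n^2}\,\mathbb E\,e^{-\langle w,u\rangle}.$$

If $C$ is $k$-effective for $A$, then by (2.1) the vector $u$ satisfies the hypothesis of Lemma 3.5. Using that lemma and (3.15), we bound the probability of this hypothesis by
$$e^{O(n^2)}\sum_{w\in\mathcal W}\int e^{-\langle w,u\rangle}H(u)\,du\le e^{-\gamma T+O(n^2)}.$$
A family serving all of $\mathcal A_f$ must therefore have at least $e^{\gamma T-O(n^2)}$ members. Since $n^2=o(T)$ and $\gamma<F^3$ is arbitrary, the theorem follows. □

For $\alpha<1$, apply Theorem 3.6 with tolerance $1/2$, with $\kappa/4$ in place of $\kappa$, and with $f(x)=\min(1,x/(1-\alpha))$. This gives a subclass of $\mathcal A_{\rm all}$ with $F^3=(1-\alpha)^2$. Together with Theorem 3.2, we obtain the main result.

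**Corollary 3.7.** *Assume* (1.2). *For either GMRES-LS method with SPD matrices $C$, every tolerance in $[1/\kappa,1/2]$ and every profile $f$,*
$$\beta(\mathcal A_f,k)=\left[\Big(\int_0^{1-\alpha}f'(x)^{1/3}dx\Big)^3+o(1)\right]\frac{n^2\log_2\kappa}{(\log k)^2},$$
$$\beta(\mathcal A_{\rm all},k)=\big[(1-\alpha)^2+o(1)\big]\frac{n^2\log_2\kappa}{(\log k)^2}.$$

**Remark 3.8.** The experiments of [9] use normally distributed right-hand sides. If $\varepsilon\to0$, Corollary 3.7 remains true when success is required only with probability $1/2$ for a standard normal $\boldsymbol b$.

Indeed, the $n$ coordinates of $A\boldsymbol x_*$ in an orthonormal eigenbasis of $ACA^{\mathrm T}$ on the range of $A$ are independent and standard normal. With probability tending to 1, their squares sum to at most $2n$, and at most $\eta n/2$ of them have modulus below $\eta/2$. For a successful $\boldsymbol b$ of this kind, $|p(\lambda_i)|>1/2$ holds for at most $\eta n/2+32\varepsilon^2n/\eta^2\le\eta n$ indices. So Lemma 3.5 still applies.

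### 3.4. Incomplete QR decomposition

We return to the choice of columns in IMGS($l$).

**Corollary 3.9.** *Fix $0<\alpha<1$. Let $n\to\infty$, $\log\kappa/(\log n)^2\to\infty$ and $l=o(n/(\log n)^2)$. Prescribe a number format with $O(\log\kappa)$ bits. For large $n$, there is a matrix $A$ with $\kappa(A)\le\kappa$ for which the following holds. For every nonsingular $R$ with at most $(l+1)n$ nonzero entries in this format, some $\boldsymbol b$ makes both methods, with $B=(R^{\mathrm T}R)^{-1}A^{\mathrm T}$, require more than $\alpha n$ iterations to halve the error.*

*Proof.* The number of matrices $R$ is at most $(1+n^2\kappa^{O(1)})^{(l+1)n}$. For $k=\lfloor\alpha n\rfloor$, this is $e^{o(T)}$. Apply Corollary 3.7 to method 1 with $\varepsilon=1/2$, and recall that the error of method 2 is at least as large. □

IMGS(0) needs at most $n$ iterations, and $\alpha$ may be arbitrarily close to 1. Under these assumptions, therefore, no choice of columns, ordering or stored values reduces the worst-case number of iterations by a fixed fraction.

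## 4. Examples

Table 1 lists the constant $F^3$ for several profiles. All of them have condition number $\kappa^{1+o(1)}$.

**Table 1.** The coefficient of $n^2\log_2\kappa/(\log k)^2$ under (1.2)

| Profile $f(x)$ | $F^3$ | $\alpha=0$ | $\alpha=1/2$ |
|---|---|---|---|
| $\min(1,x/(1-\alpha))$ | $(1-\alpha)^2$ | 1 | 0.250 |
| $x$ (geometric) | $(1-\alpha)^3$ | 1 | 0.125 |
| $x^2$ | $\frac{27}{32}(1-\alpha)^4$ | 0.844 | 0.053 |
| $1-(1-x)^2$ | $\frac{27}{32}(1-\alpha^{4/3})^3$ | 0.844 | 0.185 |
| step function from 0 to 1 | $0$ | 0 | 0 |

For $\alpha<1$, Hölder's inequality shows that $F^3=(1-\alpha)^2$ only when $f'=1/(1-\alpha)$ almost everywhere on $(0,1-\alpha)$. Thus the first row is the unique hardest profile.

The third and fourth rows are mirror images. They cost the same when $k=o(n)$. They differ when $k$ is proportional to $n$, because GMRES can then treat the largest singular values individually.

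For the geometric profile, raising $k$ from $n^{1/4}$ to $n^{1/2}$ divides the required storage by only 4 in the limit. Raising it further to $n/2$ divides the storage by another factor of 32.

## 5. Conclusions

We have determined the leading term of the number of bits that an SPD preconditioner needs in order that the GMRES-LS methods converge in $k$ iterations, under (1.2) and in exact arithmetic. It is governed by the integral of $(f')^{1/3}$ over the part of the profile belonging to the $n-k$ smallest singular values.

The hard matrices are dense, and the results are asymptotic. They do not predict the particular iteration counts in [9]. Preconditioners which reuse the entries of $A$ during the iteration lie outside the model, and the upper bound does not provide an efficient construction.

We have not determined the constant when $\log\kappa=O((\log k)^2)$. Nor do we know whether the nonsymmetric or indefinite matrices $C$ admitted in [9] can lower it.
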